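# Uniform-in-Time Propagation of Chaos for Second-Order Consensus-Based Optimization at Every Temperature: Sharp Noise Thresholds for Wide Initial Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unmodified second-order Consensus-Based Optimization (CBO) for Lipschitz objectives that flatten out at infinity, started from a sufficiently wide dilation of a fixed law. Known uniform-in-time estimates for this model require noise that is exponentially small in the inverse temperature $\alpha$. We show that in our setting the admissible noise depends neither on $\alpha$ nor on the objective. It is determined by the tail index $s$ of a linear random oscillator.

If $s>1$, the mean-field dynamics reaches consensus. The error of the $J$-particle approximation, maximized over all times and truncated at one, then has mean square $J^{1-\min\{s,2\}+o(1)}$. The Monte Carlo order $1/J$ holds throughout the mean-square stability region $s>2$, for every mass, and fails for $1<s<2$. For $0<s\le1$, the consensus point of the swarm leaves a prescribed ball with probability bounded below in $J$.

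For $s>1$ we also identify the location of consensus, in the limit of infinite initial width, as the endpoint of an explicit flow. For isotropic noise and a unique global minimizer below the value at infinity, this endpoint tends to the minimizer as $\alpha\to\infty$. The width required in these results depends on $\alpha$ and is not quantified.

## 1 Introduction

### 1.1 Second-Order CBO and Global Optimization

CBO [1, 2] minimizes a nonconvex function $f:\mathbb R^d\to\mathbb R$ using only its values. Particles are attracted to the weighted mean

$$
\mathcal M_\alpha(\mu):=\frac{\int x\,e^{-\alpha f(x)}\mu(dx)}{\int e^{-\alpha f(x)}\mu(dx)} .
$$

Grassi and Pareschi [3] derived a second-order version from Particle Swarm Optimization [4]:

$$
dX^j_t=V^j_t\,dt,\qquad
m\,dV^j_t=-\gamma V^j_t\,dt-(X^j_t-M_t)\,dt+\sigma S(X^j_t-M_t)\,dW^j_t . \tag{1.1}
$$

Here $M_t:=\mathcal M_\alpha(\frac1J\sum_{j=1}^J\delta_{X^j_t})$ is the consensus point, and $m,\gamma,\sigma>0$. The noise is either isotropic, with $S(x)=|x|I_d$ and $\tau(S):=d$, or anisotropic, with $S(x)=\operatorname{diag}(x)$ and $\tau(S):=1$. The mean-field process $(\overline X,\overline V)$ solves the same equation with $M_t$ replaced by $\overline M_t:=\mathcal M_\alpha(\operatorname{Law}\overline X_t)$.

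The output of the algorithm is its limit as $t\to\infty$, and accuracy calls for large $\alpha$. One therefore wants a mean-field approximation that holds for all times, and for arbitrarily large $\alpha$, with $m,\gamma,\sigma$ fixed.

### 1.2 Known Results

Ha, Hoffmann and Kim [5] proved uniform-in-time propagation of chaos for (1.1), with mean-square error $C/J$, for bounded Lipschitz objectives. Their conditions include

$$
\gamma^2>\frac{3m}{2},\qquad
\tau(S)\sigma^2<\frac{m}{2\gamma\,\bigl(1+e^{\alpha(\sup f-\inf f)}\bigr)} . \tag{1.2}
$$

The noise must thus vanish exponentially fast as $\alpha\to\infty$. They leave open the weakening of these conditions and of the dependence on $\alpha$. Their proof builds on the first-order result of Gerber, Hoffmann, Kim and Vaes [6], where the admissible noise also depends on $\alpha$.

Convergence of the second-order mean-field dynamics toward a minimizer was proved by Huang, Qiu and Riedl [7] for well-prepared initial data. The local nature of such conditions is discussed in [8]. Borghi, Huang and Kim [9] obtain global convergence for a discrete model with an added noise floor, with a particle approximation on finite horizons.

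### 1.3 Why the Moment Argument Does Not Reach Large $\alpha$

The variance of the swarm is fed by $\sigma^2$ times the squared distance between its weighted and ordinary means. A bound on this distance that is valid for all measures must pay for the ratio of the weights. This is the origin of (1.2).

We use a property of the measures that the dynamics actually produces. Under multiplicative noise, the logarithm of a particle's distance from the center behaves like a random walk. A swarm that contracts from a large width therefore spreads over many length scales. At any one time, almost every particle is either very far away or very close to the center. The weight is nearly constant on each of these two groups, and the particles in between form a small fraction of the swarm. The nonlinearity is then weak at every instant, although its accumulated effect is of order one.

### 1.4 Literature Context

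**CBO.** Finite-time propagation of chaos is proved in [10]. Fornasier, Klock and Riedl [11] prove global convergence of first-order CBO, up to a prescribed accuracy on a finite horizon, with noise independent of $\alpha$. Long-time estimates for a modified dynamics appear in [12].

**Linear stability.** Second-moment and Lyapunov-exponent criteria for a particle with a frozen attractor are familiar in swarm optimization [13, 14]. We use the theory of moment Lyapunov exponents [15]. The tail index $s$ goes back to Kesten [16].

**Renewal and transport.** Our renewal lemma is of the type proved in [17]. We prove it by coupling, following the idea of Lindvall's proof of Blackwell's theorem [18]. The limiting flow is the deformation of Moser and Dacorogna [19, 20] with its speed multiplied by a constant. The separation of translation from internal fluctuations is adapted from [5, 6].

### 1.5 Our Contributions

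We assume that $f$ flattens out at infinity and that the initial law is a sufficiently wide dilation of a fixed law (Assumptions 1 and 2). The index $s$ depends only on $m,\gamma,\sigma,\tau(S)$, and

$$
s>2\iff \tau(S)\sigma^2<2\gamma .
$$

1. **Consensus at every temperature.** For $s>1$ and every $\alpha$, the mean-field dynamics reaches consensus. We identify its location in the limit of infinite width (Theorem 3.1).

2. **Uniform-in-time propagation of chaos with the exact exponent.** The truncated mean-square error has order $1/J$ for $s>2$, and is $J^{1-s+o(1)}$ for $1<s\le2$. For $0<s\le1$, large excursions of the consensus point persist as $J\to\infty$ (Theorems 3.2 and 3.3).

3. **Global optimization at fixed noise.** Let the noise be isotropic, let $s>1$, and let $f$ have a unique global minimizer below its value at infinity. If $\alpha$, then the width, then $J$ are taken large, the swarm converges near the minimizer with high probability (Theorem 3.4).

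**Scope and future directions.** These results do not contain those of [5], which cover all bounded Lipschitz objectives, need no lower bound on the width, and control the untruncated error. We discard an event of probability $O(1/J)$ when $s>2$, but take the supremum over time inside the expectation. The required width and our constants depend on $\alpha$ and may be very large, so we make no complexity claim. Quantifying them and treating unbounded objectives remain open here.

**Plan of the paper.** Section 2 gives the setting and Section 3 the main results. These are proved in Section 4, using estimates for a linear equation that are established in Section 5.

## 2 Mathematical Setting

### 2.1 Notation

Write $z=(z^x,z^v)$ for a point of phase space, $\langle u\rangle:=\frac1J\sum_ju^j$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Once $p$ is fixed, let $q$ be its conjugate exponent. For a process $U$ and a nonnegative sequence $(b_k)_{k\ge0}$, set

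$$
[U]_k:=\Bigl\|\sup_{k\le t\le k+1}|U_t|\Bigr\|_p,\qquad
(\mathcal Kb)_k:=\sum_{l\le k}e^{-c(k-l)}b_l .
$$

Positive constants $c,C$ may change from line to line and never depend on $t$ or $J$. The operator $\mathcal K$ increases suprema and partial sums by at most a constant factor. After decreasing $c$, we can replace $\mathcal K\mathcal K$ by $C\mathcal K$.

Split the coordinates of $\mathbb R^d$ into blocks of size $n:=\tau(S)$. There is one block for isotropic noise and there are $d$ blocks for anisotropic noise. Let $B^j$ be block-diagonal matrices whose entries within the blocks are independent standard Brownian motions.

The differentials $dB^j\,x$ and $S(x)\,dW^j$ have the same covariation. We may therefore write the noise in (1.1) as $\sigma\,dB^j_t(X^j_t-M_t)$ without changing the law of the system. We do so throughout, and drive the mean-field copies $(\overline X^j,\overline V^j)$ by the same $B^j$ and the same initial data.

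### 2.2 The Free Process and Its Tail Index

Let $A(x,v):=(v,-(x+\gamma v)/m)$. Its eigenvalues have negative real parts. The *free process* solves

$$
dH_t=AH_t\,dt+\tfrac\sigma m\,(0,\,dB_t\,H^x_t). \tag{2.1}
$$

Its blocks evolve independently, each with generator

$$
L=v\cdot\nabla_x-\tfrac1m(x+\gamma v)\cdot\nabla_v+\tfrac{\sigma^2}{2m^2}|x|^2\Delta_v
\qquad\text{on }\mathbb R^{2n}.
$$

We use the following theorem of Arnold, Oeljeklaus and Pardoux [15]. It applies to a linear stochastic equation whose vector fields, projected to projective space, satisfy the Lie rank condition. Lemma 5.1 verifies this condition for one block.

*The limits*

$$
\lambda:=\lim_{t\to\infty}\tfrac1t\log|H_t|\quad\text{a.s.},\qquad
\Lambda(p):=\lim_{t\to\infty}\tfrac1t\log\mathbf E|H_t|^p\quad(p\in\mathbb R)
$$

*exist and do not depend on $H_0=z\neq0$. The function $\Lambda$ is convex and analytic, and $\Lambda'(0)=\lambda$. For each $p$ there is a smooth, positive, $p$-homogeneous function $\mathcal V_p$ on $\mathbb R^{2n}\setminus\{0\}$ with $L\mathcal V_p=\Lambda(p)\mathcal V_p$.*

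In particular,

$$
\mathbf E_z|H_t|^p\le C_p\,e^{\Lambda(p)t}|z|^p . \tag{2.2}
$$

Define the *tail index*

$$
s:=\sup\{p>0:\Lambda(p)<0\},\qquad \sup\emptyset:=0 .
$$

Then $\Lambda<0$ on $(0,s)$. If $s>0$ then $\lambda<0$, and if also $s<\infty$ then $\Lambda(s)=0$.

**Lemma 2.1 (Location of the thresholds).** *We have $s>2$, $s=2$ or $s<2$ according as $\tau(S)\sigma^2$ is smaller than, equal to or larger than $2\gamma$. The set of parameters with $s>1$ is open. Hence, for every $m$ and $\gamma$, there is an interval of noise strengths on which $1<s<2$.*

The proof is in Section 5.1.

### 2.3 Assumptions

**Assumption 1 (Objective).** The function $f$ is locally Lipschitz, and there are $f_\infty\in\mathbb R$ and $a\in(0,1]$ such that

$$
|f(x)-f_\infty|+|\nabla f(x)|\le C(1+|x|)^{-1-a}\qquad\text{for a.e. }x .
$$

This covers every truncation $\min\{F,c\}$ of a coercive, locally Lipschitz function $F$. For $c>\min F$, the truncation has the same global minimizers as $F$.

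**Assumption 2 (Initial law).** The initial states are independent copies of $(x_0,0)+R\zeta$, independent of the noise. The point $x_0\in\mathbb R^d$ and the law of $\zeta\in\mathbb R^{2d}$ are fixed. Moreover $\mathbf E\zeta=0$, $\mathbf E|\zeta|^2<\infty$, and $\zeta^x$ has a density.

Gaussian or uniform positions with zero velocities are examples. We call $R$ the width.

Set

$$
w:=e^{-\alpha f},\qquad w_\infty:=e^{-\alpha f_\infty},\qquad g:=w-w_\infty .
$$

Then $\inf w>0$ and $|g|+|\nabla g|\le C(1+|x|)^{-1-a}$. The functions $w(x)$ and $xw(x)$ are globally Lipschitz. Hence $\mathcal M_\alpha$ has linear growth and is Lipschitz for the Wasserstein-1 distance on sets with bounded first moment. Picard iteration gives global well-posedness of both systems, with finite second moments on bounded time intervals.

### 2.4 Decoupling of the Translation Mode

For an adapted process $D$, define the *response* $N=\mathcal N[D]$ by

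$$
dN_t=AN_t\,dt+\tfrac\sigma m\bigl(0,\,dB_t(N^x_t-D_t)\bigr),\qquad N_0=0 .
$$

We write $\mathcal N^j$ when the driving noise is $B^j$.

For the mean-field process, put $y_t:=\mathbf E\overline X_t$, $D_t:=\overline M_t-y_t$, and $Z_t:=(\overline X_t-y_t,\overline V_t-\dot y_t)$. Taking expectations and subtracting gives

$$
m\ddot y+\gamma\dot y=D,\qquad Z=H+\mathcal N[D],\qquad H_0=R\zeta, \tag{2.3}
$$

with $y_0=x_0$ and $\dot y_0=0$.

### 2.5 The Limiting Flow

Let $\nu_S$ be the uniform probability measure on the unit sphere for isotropic noise, and on $\{\pm e_1,\dots,\pm e_d\}$ for anisotropic noise. Define

$$
\mathcal F(y):=\int\!\!\int_0^\infty \theta\,g(y+r\theta)\,dr\,\nu_S(d\theta),\qquad
\mathcal W(\vartheta,y):=(1-\vartheta)w_\infty+\vartheta\,w(y).
$$

By Assumption 1, $\mathcal F$ is bounded and Lipschitz. For isotropic noise it is the Newtonian field of $g$:

$$
\mathcal F(y)=\frac1{|\mathbb S^{d-1}|}\int\frac{x-y}{|x-y|^d}\,g(x)\,dx . \tag{2.4}
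$$

Let $\mathcal Y_\alpha:[0,1]\to\mathbb R^d$ solve

$$
\frac{d\mathcal Y_\alpha}{d\vartheta}
=\frac1{\gamma|\lambda|}\,\frac{\mathcal F(\mathcal Y_\alpha)}{\mathcal W(\vartheta,\mathcal Y_\alpha)},
\qquad \mathcal Y_\alpha(0)=x_0 . \tag{2.5}
$$

The variable $\vartheta$ is the fraction of the swarm that has reached the center. Mass, friction and noise strength enter only through $\gamma|\lambda|$.

### 2.6 Proof Strategy

Fix a smooth $\chi_0:\mathbb R^{2n}\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Writing $z_i$ for the blocks of $z$, set

$$
\chi(z):=\prod_i\chi_0(z_i),\qquad
\omega(z):=\min\{|z|,\,1,\,|z^x|^{-a}\},\qquad
\vartheta_t:=\mathbf E\chi(H_t),
$$

where $H_0=R\zeta$. The function $\chi$ marks particles that have arrived, and $\omega$ marks those that feel the variation of $f$. The derivatives of $\chi$ are supported in a compact set that avoids the origin, and $\omega$ is bounded below there. Itô's formula therefore gives

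$$
|\dot\vartheta_t|\le C\,\mathbf E\,\omega(H_t). \tag{2.6}
$$

**Step 1: Dilute arrival.** As $R\to\infty$, the function $t\mapsto\mathbf E\,\omega(H_t)$ tends to zero uniformly, while its integral stays bounded.

**Step 2: Weak feedback.** It follows that $D$ is uniformly small and integrable. This gives consensus.

**Step 3: Renewal.** Each arriving particle gives the center a computable mean impulse. Adding these impulses yields (2.5).

**Step 4: Sampling.** Near consensus, a similar feedback estimate compares the particle and mean-field systems. The sampling errors are summable over time in $L^p$ for $p<s$, which determines the rate.

## 3 Main Results

Assumptions 1 and 2 are in force throughout, and $\alpha>0$ is arbitrary.

### 3.1 Consensus and Its Location

**Theorem 3.1.** *Let $s>1$. There is $R_0$ such that, for every $R\ge R_0$, the mean-field process converges to a deterministic point $x^R_\infty$. For every $p\in(1,2]$ with $p<s$,*

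$$
|\overline M_t-x^R_\infty|+\Bigl\|\sup_{u\ge t}\bigl(|\overline X_u-x^R_\infty|+|\overline V_u|\bigr)\Bigr\|_p\le Ce^{-ct}, \tag{3.1}
$$

*where $C$ may depend on $R$. Moreover, $\overline M_t$ is bounded uniformly in $t\ge0$ and $R\ge R_0$, and*

$$
\lim_{R\to\infty}x^R_\infty=\mathcal Y_\alpha(1).
$$

### 3.2 Uniform-in-Time Propagation of Chaos

Define

$$
\mathcal E_J:=\sup_{t\ge0}\Bigl(|M_t-\overline M_t|+|X^1_t-\overline X^1_t|+|V^1_t-\overline V^1_t|\Bigr).
$$

**Theorem 3.2.** *Let $s>1$, $R\ge R_0$, and $p\in(1,2]$ with $p<s$. There are events $\Omega_J$ such that*

$$
\mathbf P(\Omega_J^c)+\mathbf E\bigl[\mathcal E_J^p\,\mathbf 1_{\Omega_J}\bigr]\le CJ^{1-p}.
$$

*On $\Omega_J$, all particles converge almost surely to a common point. In particular, for every $m,\gamma,\alpha>0$,*

$$
0<\tau(S)\sigma^2<2\gamma\quad\Longrightarrow\quad \mathbf E[\mathcal E_J^2\wedge1]\le\frac CJ .
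$$

**Theorem 3.3 (Sharpness).**

*(i) Let $0<s<\infty$ and $K>0$. For every sufficiently large $R$ there is $c>0$ such that, for all $J$,*

$$
\mathbf P\Bigl(\sup_{t\ge0}|M_t|\ge K\Bigr)\ge c\min\{1,J^{1-s}\}.
$$

*(ii) Let $s>1$ and let $R$ be sufficiently large. Then $\mathbf E[\mathcal E_J^2\wedge1]\ge cJ^{1-\min\{s,2\}}$ for large $J$, and*

$$
\lim_{J\to\infty}\frac{\log\mathbf E[\mathcal E_J^2\wedge1]}{\log J}=1-\min\{s,2\}.
$$

The lower bounds come from $M-\overline M$ alone, so no other coupling can improve them. By (i), for $0<s\le1$ the consensus point cannot be approximated uniformly in time, as $J\to\infty$, by deterministic paths that stay bounded as $R\to\infty$.

### 3.3 Global Optimization

**Theorem 3.4.** *Let the noise be isotropic and $s>1$. Suppose that $f$ has a unique global minimizer $x_*$, with $f(x_*)<f_\infty$. Then, for every $x_0$,*

$$
\mathcal Y_\alpha(1)\to x_*\qquad\text{as }\alpha\to\infty .
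$$

*If $f$ is $C^3$ near $x_*$ with positive definite Hessian, then $|\mathcal Y_\alpha(1)-x_*|=O(1/\alpha)$.*

*Consequently, given $\delta>0$, take $\alpha$ and then $R$ sufficiently large, and let $p$ be as in Theorem 3.2. With probability at least $1-CJ^{1-p}$, all particles converge to a common point within distance $\delta$ of $x_*$.*

**Remark 1 (Role of isotropy).** Theorem 3.4 fails for anisotropic noise when $d\ge2$. Suppose that $f=f_\infty$ outside a ball, and that no axis-parallel line through $x_0$ meets this ball. Then $\mathcal F(x_0)=0$, so $x^R_\infty\to x_0$ for every $\alpha$.

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

Fix $p\in(1,2]$ with $p<s$, and use the notation of (2.3). In Steps 1–3, constants are independent of $R$, and $o(1)$ refers to $R\to\infty$. Set

$$
\varepsilon_k:=\sup_{k\le t\le k+1}\mathbf E\,\omega(H_t),\qquad
\varepsilon:=\sup_k\varepsilon_k,\qquad
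K:=1+\max_{[0,1]}|\mathcal Y_\alpha| .
$$

By Lemma 5.4, $\sum_k\varepsilon_k\le C$ and $\varepsilon=o(1)$.

Let $\psi_y(x):=x\,g(y+x)$ and $N:=\mathcal N[D]$. Since $\mathbf EZ_t=0$, the constant part of the weight does not contribute to $\mathbf E[Z^x_tw(\overline X_t)]$. Thus

$$
\mathbf E[w(\overline X_t)]\,D_t=\mathbf E\,\psi_{y_t}(H^x_t+N^x_t). \tag{4.1}
$$

**Step 1: Pointwise estimates.** For $|y|,|y'|\le K$, $z=(x,v)$ and $u\in\mathbb R^d$, Assumption 1 gives

$$
\begin{gathered}
|\psi_y(x)|\le C\omega(z),\qquad
|\psi_y(x)-\psi_{y'}(x)|\le C\omega(z)|y-y'|,\\
|g(y+x+u)-\chi(z)g(y)|\le C\bigl(\omega(z)+|u|\bigr).
\end{gathered} \tag{4.2}
$$

We also have

$$
|\psi_y(x+u)-\psi_y(x)-\chi(z)g(y)u|\le C\bigl(|u|^p+\omega(z)|u|\bigr). \tag{4.3}
$$

To see this, distinguish three cases.

- If $|u|\ge1$, use that $\psi_y$ is globally Lipschitz.
- If $|u|\le1$ and $|z|\le1$, use $\chi(z)=1$ and $|\nabla\psi_y(x')-g(y)I|\le C|x'|$.
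- If $|u|\le1<|z|$, both $\chi(z)$ and the Lipschitz constant of $\psi_y$ on $B(x,1)$ are at most $C\omega(z)$.

**Step 2: The feedback estimate.** Let

$$
T:=\inf\{t:|y_t|\ge K\ \text{ or }\ |D_t|\ge\sqrt\varepsilon\},\qquad
d_k:=[D\mathbf 1_{[0,T]}]_k .
$$

Both are deterministic. Since $|D_0|\le C\varepsilon$, we have $T>0$ for large $R$. Up to time $T$, the process $N$ agrees with $\mathcal N[D\mathbf 1_{[0,T]}]$. For $t\in[k,k+1]$ with $t\le T$, Lemma 5.3 therefore gives

$$
\|N_t\|_p\le C(\mathcal Kd)_k\le C\sqrt\varepsilon .
$$

The linear term in (4.3) has no small coefficient, so we need a cancellation. Put $G_t:=\mathbf E[\chi(H_t)N_t]$. In Itô's product formula, every drift term other than $\chi(H_t)AN_t$ contains a derivative of $\chi$. Hence

$$
|\dot G_t-AG_t|\le C\,\mathbf E\bigl[\omega(H_t)(|N_t|+|D_t|)\bigr]\le C\varepsilon^{1/q}(\mathcal Kd)_k ,
$$

where we used Hölder's inequality and $\omega^q\le\omega$. Since $G_0=0$ and $e^{tA}$ decays exponentially, $|G_t|\le C\varepsilon^{1/q}(\mathcal Kd)_k$.

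Taking expectations in (4.3), we obtain

$$
\bigl|\mathbf E[w(\overline X_t)]D_t-\mathbf E\psi_{y_t}(H^x_t)\bigr|
\le C\bigl(\varepsilon^{(p-1)/2}+\varepsilon^{1/q}\bigr)(\mathcal Kd)_k . \tag{4.4}
$$

As $\inf w>0$, it follows that $d_k\le C\varepsilon_k+o(1)(\mathcal Kd)_k$. Taking suprema and partial sums, and absorbing the last term, yields

$$
\sup_kd_k\le C\varepsilon,\qquad \sum_kd_k\le C . \tag{4.5}
$$

For large $R$, the condition on $|D_t|$ in the definition of $T$ is therefore not attained.

**Step 3: Motion of the center.** By (4.2), $\mathbf Ew(\overline X_t)=\mathcal W(\vartheta_t,y_t)+o(1)$ uniformly for $t\le T$. Equation (2.3) gives $|\dot y_t|\le C\varepsilon$ and $m\dot y_t+\gamma(y_t-x_0)=\int_0^tD_u\,du$. With (4.4) and (4.5), we find

$$
y_t=x_0+\frac1\gamma\int_0^t\frac{\mathbf E\psi_{y_u}(H^x_u)}{\mathcal W(\vartheta_u,y_u)}\,du+o(1),
\qquad\text{uniformly for }t\le T. \tag{4.6}
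$$

We claim that $\tilde y_t:=\mathcal Y_\alpha(\vartheta_t)$ satisfies the same relation. Since $\vartheta_0=o(1)$, equation (2.5) reduces the claim to

$$
\sup_t\left|\int_0^t
\frac{\mathbf E\psi_{\tilde y_u}(H^x_u)-\dot\vartheta_u\,\mathcal F(\tilde y_u)/|\lambda|}{\mathcal W(\vartheta_u,\tilde y_u)}\,du\right|=o(1). \tag{4.7}
$$

Fix $\delta>0$. By (2.6), $\vartheta$ has total variation at most $C$. We can therefore split $[0,\infty)$ into at most $1+C/\delta$ intervals, on each of which $\vartheta$ stays within $2\delta$ of a point $\vartheta^*\in\delta\mathbb Z\cap[0,1]$.

On each interval, replace $\vartheta_u$ by $\vartheta^*$ and $\tilde y_u$ by $\mathcal Y_\alpha(\vartheta^*)$, leaving $\dot\vartheta_u$ unchanged. By (4.2) and (2.6), the total error is at most $C\delta$. Each resulting integral is $o(1)$ by Lemma 5.5, because

$$
\int\!\!\int_0^\infty\psi_y(r\theta)\,\frac{dr}r\,\nu_S(d\theta)=\mathcal F(y)
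$$

and only finitely many fixed values of $y$ occur. Letting $R\to\infty$ and then $\delta\to0$ proves (4.7).

The integrand in (4.6) is Lipschitz in $y_u$ with constant $C\,\mathbf E\,\omega(H_u)$, whose integral is bounded. Grönwall's inequality gives $\sup_{t\le T}|y_t-\tilde y_t|=o(1)$. By the choice of $K$, we conclude that $T=\infty$ for large $R$, and that

$$
\sup_{t\ge0}|\overline M_t-\mathcal Y_\alpha(\vartheta_t)|=o(1). \tag{4.8}
$$

**Step 4: Exponential convergence.** Fix such an $R$. By (4.5) and Lemma 5.3, $[Z]_k\to0$. Since $w$ is bounded and Lipschitz,

$$
|D_t|\le C\bigl|\mathbf E\bigl[Z^x_t\bigl(w(y_t+Z^x_t)-w(y_t)\bigr)\bigr]\bigr|\le C\,\mathbf E|Z_t|^p .
$$

Lemma 5.3 now gives

$$
[Z]_k\le Ce^{-ck}+C\sum_{l\le k}e^{-c(k-l)}[Z]_l^p .
$$

Set $b_k:=e^{ck/2}[Z]_k$. As $[Z]_l^{p-1}\to0$, we have $b_k\le C'+\frac12\max_{l\le k}b_l$, so $(b_k)$ is bounded.

Thus $D$ decays exponentially. By (2.3), $y_t$ converges exponentially to a point $x^R_\infty$, and $\dot y_t$ decays exponentially. Applying Lemma 5.3 once more, with any admissible $p$, gives (3.1). Finally, $\vartheta_t\to1$ as $t\to\infty$, so (4.8) gives the remaining assertions. ∎

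### 4.2 Proof of Theorem 3.2

Fix $R\ge R_0$ and put $r_J:=J^{1/p-1}$. For bounded $J$ we may take $\Omega_J=\emptyset$, so assume that $J$ is large. Write $\delta X^j$, $\delta V^j$, $\delta M$ for the differences between particle and mean-field quantities. Set

$$
U^j_t:=\overline X^j_t-\overline M_t,\qquad
\widehat U^j_t:=|U^j_t|\wedge1,\qquad
\Psi_t(x):=(x-\overline M_t)w(x).
$$

The functions $\Psi_t$ are Lipschitz uniformly in $t$, and $\mathbf E\Psi_t(\overline X_t)=0$.

**Step 1: Sampling errors.** Define

$$
\mathcal S_t:=\langle\Psi_t(\overline X_t)\rangle,\qquad
\mathcal S'_t:=\langle\widehat U_t\rangle-\mathbf E\widehat U^1_t .
$$

The identity $\mathbf E[w(\overline X_t)](\overline M_t-\overline M_u)=\mathbf E[\Psi_u(\overline X_t)-\Psi_u(\overline X_u)]$ shows that $\overline M$ is Lipschitz, with derivative at most $C\,\mathbf E|\overline V_t|$.

Hence $\mathcal S$ and $\mathcal S'$ are averages of independent, centered, absolutely continuous processes. By (3.1), the values and derivatives of these processes have $L^p$ norm at most $Ce^{-ct}$.

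The von Bahr–Esseen inequality [21] states that $\mathbf E|\sum_j\xi_j|^p\le2\sum_j\mathbf E|\xi_j|^p$ for independent centered real random variables and $1\le p\le2$. Apply it to the values at time $k$ and to the derivatives on $[k,k+1]$. This gives

$$
[\mathcal S]_k+[\mathcal S']_k\le Cr_Je^{-ck}. \tag{4.9}
$$

**Step 2: Bounded time intervals.** Since $\langle w(X_t)\rangle\,\delta M_t=\langle\Psi_t(X_t)\rangle$,

$$
|\delta M_t|\le C\bigl(|\mathcal S_t|+\langle|\delta X_t|\rangle\bigr).
$$

The differences $(\delta X^j,\delta V^j)$ solve linear equations with zero initial data and forcing $\delta M$. The Burkholder–Davis–Gundy (BDG) inequality on successive short intervals, together with exchangeability, yields

$$
\Bigl\|\sup_{t\le k_0}|\delta M_t|\Bigr\|_p\le C_{k_0}r_J\qquad\text{for every }k_0. \tag{4.10}
$$

**Step 3: Separation of the translation error.** Let $\eta$ solve $m\ddot\eta+\gamma\dot\eta+\eta=\delta M$ with zero initial data, and put $\Delta:=\delta M-\eta$. Then

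$$
m\ddot\eta+\gamma\dot\eta=\Delta,\qquad
(\delta X^j,\delta V^j)=(\eta,\dot\eta)+P^j,\qquad P^j:=\mathcal N^j[\Delta]. \tag{4.11}
$$

Because $X^j-\overline M-\eta=U^j+P^{j,x}$, the definition of $M$ gives

$$
\begin{aligned}
\langle w(X)\rangle\Delta
={}&\mathcal S+\bigl\langle U\,(w(X)-w(\overline X))\bigr\rangle\\
&+\bigl\langle P^x(w(X)-w(\overline M+\eta))\bigr\rangle+w(\overline M+\eta)\langle P^x\rangle .
\end{aligned}
$$

In the second term,

$$
|U^j|\,|w(X^j)-w(\overline X^j)|\le C\widehat U^j|\delta X^j| .
$$

For $|U^j|\le1$ this follows from the Lipschitz bound on $w$. For $|U^j|>1$ it follows from the identity $U^j(w(X^j)-w(\overline X^j))=\Psi_t(X^j)-\Psi_t(\overline X^j)-w(X^j)\delta X^j$.

Each summand of the third term is at most $C(\widehat U^j|P^j|+|P^j|^p)$. With $Q:=\langle|P|^p\rangle^{1/p}$, Hölder's inequality gives

$$
|\Delta|\le C\bigl(|\mathcal S|+\langle\widehat U\rangle|\eta|+\langle\widehat U\rangle^{1/q}Q+Q^p+|\langle P\rangle|\bigr). \tag{4.12}
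$$

**Step 4: Closure.** For $\varrho\in(0,1)$, let $T:=\inf\{t:Q_t+|\eta_t|\ge\varrho\}$. Take $k_0$ so large that $\mathbf E\widehat U^1_t\le\varrho^q/2$ for $t\ge k_0$.

Let $k_0\le t\le T$. If $\langle\widehat U_t\rangle>\varrho^q$, then $|\mathcal S'_t|\ge\varrho^q/2$. In all cases, therefore, $\langle\widehat U_t\rangle^{1/q}Q_t\le\varrho Q_t+2\varrho^{-q}|\mathcal S'_t|$. Inserting this in (4.12), we get

$$
|\Delta_t|\le C_\varrho\bigl(|\mathcal S_t|+|\mathcal S'_t|\bigr)
+C\bigl(e^{-ct}|\eta_t|+\varrho^{p-1}Q_t+|\langle P_t\rangle|\bigr). \tag{4.13}
$$

Now define $\eta$ and $P^j$ by the equations in (4.11) with forcing $\Delta\mathbf 1_{[0,T]}$. This does not change them up to time $T$. Put $\Sigma_l:=\sum_{k\le l}[\Delta\mathbf 1_{[0,T]}]_k$, which is finite by (4.10). The equation for $\eta$ and Lemma 5.3 give

$$
\Bigl\|\sup_{t\le l+1}(|\eta_t|+|\dot\eta_t|)\Bigr\|_p+\sum_{k\le l}\bigl([P^j]_k+[Q]_k\bigr)\le C\Sigma_l,
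\qquad
\sum_{k\le l}[\langle P\rangle]_k\le Cr_J\Sigma_l .
$$

Using (4.10) for $k<k_0$, and (4.9) and (4.13) for $k\ge k_0$, we obtain

$$
\Sigma_l\le C_{\varrho,k_0}r_J+C\bigl(e^{-ck_0}+\varrho^{p-1}+r_J\bigr)\Sigma_l .
$$

The last constant $C$ does not depend on $\varrho$ or $k_0$. Choose $\varrho$ small, then $k_0$ and $J$ large. It follows that $\Sigma_\infty\le Cr_J$.

Set $\Omega_J:=\{T=\infty\}$. Markov's inequality for $\sup_t(Q_t+|\eta_t|)$ gives $\mathbf P(\Omega_J^c)\le Cr_J^p$, and (4.11) gives $\|\mathcal E_J\mathbf 1_{\Omega_J}\|_p\le Cr_J$.

Almost surely on $\Omega_J$, the forcing $\Delta$ is integrable and $P^j_t\to0$. Thus $\eta_t$ has a limit $\eta_\infty$, and every $X^j_t$ tends to $x^R_\infty+\eta_\infty$. The last assertion follows by taking $p=2$, which Lemma 2.1 permits. ∎

### 4.3 Proof of Theorem 3.3

**Step 1: Barriers.** Let $\mathsf Z^j$ be the first block of $(X^j,V^j)$, and let $T_K:=\inf\{t:|M_t|\ge K\}$. Write $L_M$ for the generator of this block when the consensus point equals $M$. For $|M|\le K$ and $|z|\ge1$, homogeneity gives $|(L_M-L)\mathcal V_p(z)|\le C|z|^{p-1}$.

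Choose $s'$ with $\max\{0,s-1\}<s'<s$, and set $\mathcal V^\pm:=\mathcal V_s\pm\mathcal V_{s'}$. Since $\Lambda(s)=0>\Lambda(s')$, there is $r_0$ such that

$$
L_M\mathcal V^+\le-1,\qquad L_M\mathcal V^-\ge0,\qquad c|z|^s\le\mathcal V^\pm(z)\le C|z|^s
$$

for $|z|\ge r_0$ and $|M|\le K$. Choose $r_1>r_0$ with

$$
\inf_{|z|\ge r_1}\mathcal V^-\ge1+\sup_{|z|=r_0}\mathcal V^- .
$$

For large $R$ there is $r_2$ such that $\mathbf P(r_1\le|\mathsf Z^1_0|\le r_2)>0$. Let $I$ be the set of indices $j$ with $r_1\le|\mathsf Z^j_0|\le r_2$.

**Step 2: One particle travels a distance of order $J$.** Fix a large constant $\ell>r_2$. Let $T$ be the minimum of $T_K$ and the first time that $|\mathsf Z^j|=\ell J$ for some $j\in I$. Let $\tau_j$ be the first time that $|\mathsf Z^j|=r_0$, and put

$$
\xi_j:=|\mathsf Z^j_T|^s\,\mathbf 1_{\{j\in I,\ T<\tau_j\}} .
$$

For $j\in I$, the bound $L_M\mathcal V^+\le-1$ shows that $T\wedge\tau_j$ is finite almost surely. Optional stopping for $\mathcal V^-$ gives $\mathbf E\xi_j\ge c$, and for $\mathcal V^+$ it gives $\mathbf E\xi_j\le C$. As $\xi_j\le(\ell J)^s$, we have $\mathbf E\xi_j^2\le C(\ell J)^s$.

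For $i\ne j$ in $I$, the stopped processes $\mathcal V^+(\mathsf Z^i)$ and $\mathcal V^+(\mathsf Z^j)$ are bounded nonnegative supermartingales with zero covariation. Their product is a supermartingale, so $\mathbf E\xi_i\xi_j\le C$. By the Cauchy–Schwarz inequality,

$$
\mathbf P(T<\infty)\ge\frac{(\mathbf E\sum_j\xi_j)^2}{\mathbf E(\sum_j\xi_j)^2}\ge c_\ell\min\{1,J^{1-s}\}. \tag{4.14}
$$

**Step 3: This particle displaces the consensus point.** We have $w_\infty\langle X\rangle=\langle w(X)\rangle M-\langle Xg(X)\rangle$, and $xg(x)$ is bounded. Hence $|\langle X_t\rangle|\le K'$ for $t<T_K$, with $K'$ independent of $J$ and $\ell$.

Condition on the history up to $T$, on the event $\{T<T_K\}$. Continue the linear particle equations with forcing $M_t\mathbf 1_{\{t<T_K\}}$. Each particle is then the sum of a free process, started from its state at time $T$, and a remainder. The free processes are conditionally independent. At time $T+2$, each remainder has first moment at most $C_K$.

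By the minorization in Lemma 5.1, there are $\delta_0,c_1>0$ such that, for one block,

$$
\mathbf P_z\bigl(|H^x_2-b|>\delta_0|z|\bigr)\ge c_1\qquad\text{for all }z\ne0,\ b\in\mathbb R^n .
$$

Apply this to a particle with $|\mathsf Z^j_T|=\ell J$, conditionally on the other free processes. The average position at time $T+2$ then has norm greater than $\delta_0\ell/2$ with probability at least $c_1-2C_K/(\delta_0\ell)$.

For large $\ell$, this probability is at least $c_1/2$ and $\delta_0\ell/2>K'$. The event therefore forces $T_K\le T+2$. Together with (4.14), this proves (i).

**Step 4: The exponent.** For $1<s<2$, apply (i) with $K:=1+\sup_{t\ge0,\,R\ge R_0}|\overline M_t|$. This gives $\mathbf P(\mathcal E_J\ge1)\ge cJ^{1-s}$.

For $s\ge2$, use $\mathcal E_J\ge|\delta M_0|\ge c|\mathcal S_0|$. The variable $\Psi_0(\overline X_0)$ has finite nonzero variance, so the central limit theorem gives $\mathbf E[\mathcal E_J^2\wedge1]\ge c/J$.

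The matching upper exponent follows from Theorem 3.2 by letting $p\uparrow\min\{s,2\}$. ∎

### 4.4 Proof of Theorem 3.4

Normalize so that $x_*=0$ and $f(0)=0$, and fix $r>|x_0|$. In Steps 1 and 2, constants do not depend on $\alpha$, which is taken large.

**Step 1: Convergence.** For small $\delta>0$, let $c_\delta:=\inf_{|x|\ge\delta}f$. Then $0<c_\delta\le f_\infty$. By Assumption 1,

$$
\bigl|g-w\mathbf 1_{\{|x|<\delta\}}\bigr|\le C\alpha e^{-\alpha c_\delta}(1+|x|)^{-1-a},
$$

so this difference contributes $O(\alpha e^{-\alpha c_\delta})$ to $\mathcal F$, uniformly in $y$. Since $f$ is Lipschitz, $\int_{|x|<\delta}w\ge c\alpha^{-d}$. For $2\delta\le|y|\le r$, formula (2.4) gives

$$
y\cdot\mathcal F(y)\le-c\alpha^{-d},\qquad \mathcal W(\vartheta,y)\le e^{-\alpha c_\delta}.
$$

On this annulus, the flow (2.5) moves inward at a speed that tends to infinity with $\alpha$. Hence $|\mathcal Y_\alpha(1)|\le2\delta$ for large $\alpha$.

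**Step 2: The nondegenerate case.** Let $\mathsf H:=\nabla^2f(0)$ and $h:=\alpha^{-1/2}$. Let $\mathcal F_0$ be the field (2.4) of the function $e^{-u^\top\mathsf Hu/2}$. The kernel in (2.4) is the time integral of the gradient of the heat kernel. With $\mathsf C_t:=\mathsf H^{-1}+2tI$, this gives

$$
\mathcal F_0(u)=-\int_0^\infty\mathsf C_t^{-1}u\,\det(I+2t\mathsf H)^{-1/2}\,e^{-u^\top\mathsf C_t^{-1}u/2}\,dt .
$$

Keeping only the range $(1+|u|)^2\le t\le2(1+|u|)^2$, we obtain

$$
u\cdot\mathcal F_0(u)\le-c|u|^2(1+|u|)^{-d}.
$$

For $\delta$ small and $|hu|<\delta$, Taylor's formula gives $|w(hu)-e^{-u^\top\mathsf Hu/2}|\le Che^{-c|u|^2}$. The remaining contributions to the field are exponentially small in $\alpha$, as in Step 1. Therefore

$$
h^{-1}\mathcal F(hu)=\mathcal F_0(u)+O\bigl(h(1+|u|)^{1-d}\bigr)\qquad\text{for }|hu|\le r .
$$

On the same set $w(hu)\le e^{-c|u|^2}$, so $(1+|u|)^d\,\mathcal W(\vartheta,hu)\le C(e^{-c\alpha}+\vartheta)$.

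Put $u(\vartheta):=\mathcal Y_\alpha(\vartheta)/h$. For a sufficiently large constant $C_1$, these bounds give

$$
\frac{d}{d\vartheta}\log|u|\le-\frac{c}{e^{-c\alpha}+\vartheta}
\qquad\text{whenever }C_1h\le|u|\le r/h .
$$

The right side has integral at most $-c'\alpha$ over $[0,1]$, whereas this range of $\log|u|$ has length $O(\log\alpha)$. Hence $|u(1)|\le C_1h$, that is, $|\mathcal Y_\alpha(1)|\le C_1/\alpha$.

**Step 3: The particle system.** Choose $\alpha$ and then $R$ so that $|x^R_\infty-x_*|\le\delta/2$. On $\Omega_J$, the common limit of the particles is within $\mathcal E_J$ of $x^R_\infty$. Theorem 3.2 and Markov's inequality finish the proof. ∎

## 5 Auxiliary Results

### 5.1 Mixing of the Free Process

In this subsection $H$ is a single block and $\Theta:=H/|H|$. No condition on $s$ is needed.

**Lemma 5.1 (Smoothing and minorization).** *The processes $H$ on $\mathbb R^{2n}\setminus\{0\}$ and $\Theta$ on $\mathbb S^{2n-1}$ have smooth transition densities for $t>0$. There are $c_0>0$, a spherical cap $\mathcal C$ and an interval $\mathcal I$ such that, for all $|z|=1$,*

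$$
\mathbf P_z\bigl((\Theta_2,\log|H_2|)\in\cdot\bigr)\ge c_0\operatorname{Unif}(\mathcal C)\otimes\operatorname{Unif}(\mathcal I). \tag{5.1}
$$

*Proof.* The noise fields span the fields $(x,v)\mapsto(0,Ex)$, where $E$ ranges over all $n\times n$ matrices. Their matrices square to zero, so the Itô and Stratonovich forms of (2.1) agree.

Modulo these fields, two successive brackets with $A$ produce $(Ex,-Ev)$ and $(Ev,0)$. The three families together span $\mathbb R^{2n}$ at every nonzero point. Thus the parabolic Hörmander condition holds, also after projection to the sphere. It implies that the transition densities are jointly smooth [22].

Next, $H_1$ enters every nonempty open set with positive probability. By the support theorem [23], it suffices to steer

$$
m\ddot x+\gamma\dot x+x=\sigma E(t)x
$$

with a smooth matrix control. A smooth path solves this equation for some control if it agrees with an uncontrolled solution near each of its zeros. Such paths join any $z\neq0$ to any target with nonzero position in unit time. When $n=1$, one crossing of zero may be needed.

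Choose nonempty open sets $O_1,O_2$ such that the time-one density is bounded below by a positive constant on $O_1\times O_2$. By lower semicontinuity and compactness, $\inf_{|z|=1}\mathbf P_z(H_1\in O_1)>0$. The time-two density is therefore bounded below on $\mathbb S^{2n-1}\times O_2$, which gives (5.1). ∎

**Lemma 5.2 (Loss of memory).** *For every $\Gamma\ge1$,*

$$
\sup_{\Gamma^{-1}\le|z|/|z'|\le\Gamma}\bigl\|\mathbf P_z(H_t\in\cdot)-\mathbf P_{z'}(H_t\in\cdot)\bigr\|_{\rm TV}\to0
\qquad\text{as }t\to\infty . \tag{5.2}
$$

*Consequently, with $\kappa(r):=\min\{r,1/r\}^{a/6}$,*

$$
\sup_{z\ne0}\mathbf E_z\kappa(|H_t|)\to0\qquad\text{as }t\to\infty . \tag{5.3}
$$

*Proof.* Realize the chain $(H_{2k})$ by tossing a coin with success probability $c_0$ at each step. On success, draw the new angle and the increment of $\log|H|$ from the product measure in (5.1). Otherwise, draw them from the residual kernel.

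Use the same coins for the two starting points, and the same draws from the first success onward. From then on the angles agree, and the logarithmic radii differ by a fixed random shift. This shift is tight, uniformly over the starting points in (5.2).

Condition on everything except the uniform radial increments at later successes. The two logarithmic radii are then translates of a sum of independent uniform variables, whose number tends to infinity. The density of this sum is unimodal and its maximum tends to zero. Its total variation distance from a bounded translate therefore tends to zero. Since the distance in (5.2) is nonincreasing in $t$, this proves (5.2).

For a fixed integer $l$, homogeneity and (5.2) give, uniformly in $z$,

$$
\mathbf E_z\kappa(|H_t|)=\frac1l\sum_{j=1}^l\mathbf E_z\kappa(e^j|H_t|)+o(1)\le\frac Cl+o(1).
$$

Letting $l\to\infty$ proves (5.3). ∎

*Proof of Lemma 2.1.* The positive definite form $\mathcal Q:=|\gamma x+mv|^2+m|x|^2$ satisfies

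$$
L\mathcal Q=(n\sigma^2-2\gamma)|x|^2,\qquad
L(x\cdot v)=|v|^2-\tfrac1m\bigl(\gamma\,x\cdot v+|x|^2\bigr).
$$

Let $\delta>0$ be small. If $n\sigma^2<2\gamma$, then $L(\mathcal Q-\delta\,x\cdot v)$ is negative definite, so $\Lambda(2)<0$ and $s>2$. If $n\sigma^2>2\gamma$, then $L(\mathcal Q+\delta\,x\cdot v)$ is positive definite, so $\Lambda(2)>0$ and $s<2$.

At equality, $\Lambda(2)=0$. By convexity and analyticity, either $s=2$ or $\Lambda\equiv0$. In the latter case, (2.2) with $p=\pm1$ would make $\log|H_t|$ tight, contradicting (5.3).

Finally, $s>1$ holds exactly when the fundamental matrix of (2.1) has expected norm below one at some time. This is an open condition on the parameters. ∎

### 5.2 Estimates for the Response

**Lemma 5.3.** *Let $p\in(1,2]$ with $p<s$, and let $D$ be progressively measurable with $[D]_k<\infty$ for all $k$. Then*

$$
[H]_k\le Ce^{-ck}\|H_0\|_p,\qquad [\mathcal N[D]]_k\le C(\mathcal K[D])_k .
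$$

*For $P^j:=\mathcal N^j[D]$, we also have $[\langle P\rangle]_k\le CJ^{1/p-1}(\mathcal K[D])_k$.*

*Proof.* On an interval of length $h$, the BDG inequality bounds the linear drift and noise terms by $C(h+\sqrt h)$ times the $L^p$ norm of the supremum of the solution. After localization, these terms can be absorbed for small $h$. Over a unit interval, the supremum is therefore controlled by the initial value and the forcing. With (2.2), this proves the first bound.

By linearity, $\mathcal N[D]=\sum_l\mathcal N[D\mathbf 1_{[l,l+1)}]$. The $l$-th term vanishes before time $l$, has norm at most $C[D]_l$ on $[l,l+1]$, and is a free process afterward. Summing over $l$ proves the second bound.

Finally, $d\langle P\rangle=A\langle P\rangle\,dt+d\mathsf m$ for a martingale $\mathsf m$. The noises are independent and $p/2\le1$, so BDG gives

$$
\mathbf E\sup_{l\le t\le l+1}|\mathsf m_t-\mathsf m_l|^p
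\le\frac C{J^p}\sum_j\mathbf E\Bigl(\int_l^{l+1}|P^{j,x}_t-D_t|^2dt\Bigr)^{p/2}
\le CJ^{1-p}(\mathcal K[D])_l^p .
$$

Write $\langle P_t\rangle=\int_0^te^{(t-u)A}d\mathsf m_u$ and integrate by parts on each unit interval. This proves the third bound. ∎

### 5.3 Dilute Arrival

From now on, $s>1$.

**Lemma 5.4.** *For a single block, set $\beta_k(z):=\sup_{k\le t\le k+1}\mathbf E_z\sqrt{\omega(H_t)}$. Then*

$$
\sup_z\sum_k\beta_k(z)<\infty,\qquad
\lim_{R\to\infty}\sup_k\beta_k(Rz)=0\quad\text{if }z^x\ne0 . \tag{5.4}
$$

*For the full free process with $H_0=R\zeta$, the numbers $\varepsilon_k=\sup_{k\le t\le k+1}\mathbf E\,\omega(H_t)$ satisfy $\sum_k\varepsilon_k\le C$ uniformly in $R$, and $\sup_k\varepsilon_k\to0$ as $R\to\infty$.*

*Proof.* For $t$ in a compact subset of $(0,\infty)$, we claim that

$$
\mathbf E_z\sqrt{\omega(H_t)}\le C\kappa(|z|). \tag{5.5}
$$

For $|z|\le1$, this follows from (2.2). For $|z|=r\ge1$, we have $|H^x_t|\ge r^{1/3}$ unless $|H_t|\le r^{2/3}$ or $|\Theta^x_t|\le r^{-1/3}$. Each of these events has probability at most $Cr^{-1/3}$. For the first, use (2.2) with $p=-1$. For the second, use the bounded density of $\Theta_t$. This proves (5.5).

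By the Markov property, $\beta_k(z)\le C\,\mathbf E_z\kappa(|H_{k-1}|)$ for $k\ge1$.

Since $\Lambda(1)<0$, we have $\sum_k\mathbf P_z(|H_k|\ge|z|/e)\le C$. Restarting at the first visit, we see that the expected number of integer times spent in any shell $\{e^j\le|z|\le e^{j+1}\}$ is at most $C$. Summing over shells with the weight $\kappa$ proves the first part of (5.4).

For large $k$, $\beta_k$ is uniformly small by (5.3). For each fixed $k\ge1$, $\beta_k(Rz)\to0$ by (5.5). For $k=0$, consider the continuous functions

$$
t\mapsto\mathbf E_z\min\{1,|RH^x_t|^{-a/2}\},\qquad t\in[0,1].
$$

They decrease to zero as $R\to\infty$, because $H^x_t\neq0$ almost surely for each $t$. By Dini's theorem the convergence is uniform, so $\beta_0(Rz)\to0$.

For the full process, selecting a block of largest norm shows that $\omega(z)\le C\sum_i\omega(z_i)$. Every block of $\zeta^x$ is nonzero almost surely. Condition on $\zeta$ and use dominated convergence. ∎

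### 5.4 The Renewal Estimate

**Lemma 5.5.** *Let $\psi$ be Lipschitz on $\mathbb R^d$, with $|\psi(x)|\le C\min\{|x|,|x|^{-a}\}$, and set*

$$
I(\psi):=\int\!\!\int_0^\infty\psi(r\theta)\,\frac{dr}r\,\nu_S(d\theta).
$$

*For the free process with $H_0=R\zeta$,*

$$
\sup_{t\ge0}\left|\int_0^t\mathbf E\psi(H^x_u)\,du-\frac{\vartheta_t}{|\lambda|}I(\psi)\right|\to0
\qquad\text{as }R\to\infty .
$$

*Proof.* By Lemma 5.4 and dominated convergence, we may take $\zeta$ deterministic, with all position blocks nonzero. Steps 1–3 treat a single block. Set

$$
\mathcal U_\psi(z):=\int_0^\infty\mathbf E_z\psi(H^x_t)\,dt .
$$

This function is bounded by (5.4), and $|\mathcal U_\psi(z)|\le C|z|$ by (2.2).

**Step 1: Slow variation.** For fixed $t$,

$$
\mathcal U_\psi(z)=\int_0^t\mathbf E_z\psi(H^x_u)\,du+\mathbf E_z\,\mathcal U_\psi(H_t).
$$

The first term tends to zero as $|z|\to\infty$, by (5.5) and dominated convergence. Taking $t$ large and using (5.2), we find

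$$
\mathcal U_\psi(z)-\mathcal U_\psi(z')\to0
\quad\text{as }|z|,|z'|\to\infty\text{ with }\log(|z|/|z'|)\text{ bounded}. \tag{5.6}
$$

This argument uses only the bound on $|\psi|$.

**Step 2: The occupation measure.** Let $\Pi_z$ be the expected occupation measure of $\log|H^x_t|$ on $\mathbb R$. By (5.4) and homogeneity, its mass on unit intervals is bounded uniformly in $z$. We claim that

$$
\Pi_z((b,\infty))=\frac{\log|z|-b}{|\lambda|}+O(1),\qquad\text{uniformly for }b\le\log|z| . \tag{5.7}
$$

By Itô's formula, $\log|H_t|$ has a smooth drift $\mathsf b(\Theta_t)$ and bounded volatility. By (5.1), $\Theta$ is uniformly exponentially ergodic, and the invariant mean of $\mathsf b$ is $\lambda$. Hence

$$
\varphi(\theta):=\int_0^\infty\bigl(\mathbf E_\theta\mathsf b(\Theta_t)-\lambda\bigr)dt
$$

is bounded, and $\log|H_t|+\varphi(\Theta_t)-\lambda t$ is a martingale.

The hitting time $T_b$ of $\{|z|=e^b\}$ has finite mean by (2.2). Optional stopping gives $\mathbf E_zT_b=(\log|z|-b)/|\lambda|+O(1)$. After $T_b$, the expected time with $|H_t|>e^b$ is bounded, by (2.2). The expected time with $|H^x_t|\le e^b<|H_t|$ is bounded, by (5.4) and homogeneity. This proves (5.7).

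Dilating $z$ translates $\Pi_z$. By (5.6), every vague limit point of $\Pi_z$ as $|z|\to\infty$ is therefore translation invariant. Applying (5.7) to long intervals identifies it as $|\lambda|^{-1}$ times Lebesgue measure.

**Step 3: Conclusion for one block.** The law of (2.1) is invariant under applying the same orthogonal map to position and velocity. By (5.6), replacing $\psi$ by its spherical average changes $\mathcal U_\psi(z)$ by $o(1)$ as $|z|\to\infty$. In the variable $b=\log|x|$, this average is continuous and bounded by $Ce^{-a|b|}$. Step 2 now gives

$$
\mathcal U_\psi(z)\to I(\psi)/|\lambda|\qquad\text{as }|z|\to\infty .
$$

The bounded function $\mathcal U_\psi-(1-\chi)I(\psi)/|\lambda|$ thus tends to zero at the origin and at infinity. For every $\delta>0$, its modulus is at most $\delta+C_\delta\omega$. The claim for one block follows from (5.4) and the identity

$$
\int_0^t\mathbf E\psi(H^x_u)\,du=\mathcal U_\psi(R\zeta)-\mathbf E\,\mathcal U_\psi(H_t).
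$$

This settles the isotropic case.

**Step 4: Anisotropic noise.** For $z=(x,v)$ with blocks $z_i=(x_i,v_i)$, we claim that

$$
\Bigl|\psi(x)-\sum_i\psi(x_ie_i)\prod_{l\ne i}\chi_0(z_l)\Bigr|
\le C\sum_{i\ne l}\sqrt{\omega(z_i)\,\omega(z_l)} . \tag{5.8}
$$

Let $z_i$ and $z_l$ be blocks of largest and second largest norm. A summand with index $j\neq i$ vanishes unless $|z_i|\le2$. In that case it is at most $C|z_j|\le C\min\{\omega(z_j),\omega(z_i)\}$.

The difference between $\psi(x)$ and the $i$-th summand is at most $C\omega(z_i)$, by the bound on $|\psi|$. It is also at most $C\omega(z_l)$. For $|z_l|\le1$, this follows from the Lipschitz property of $\psi$. For $|z_l|>1$, it follows from $|\psi(x)|+\chi_0(z_l)\le C\omega(z_l)$. This proves (5.8).

The blocks of $H$ are independent. By (5.4), the expectation of the right side of (5.8), integrated over time, tends to zero.

Put $\vartheta_i(t):=\mathbf E\chi_0(H_{t,i})$ and $I_i:=\frac12\int_0^\infty(\psi(re_i)+\psi(-re_i))\,dr/r$. As in (2.6), the functions $\vartheta_i$ have uniformly bounded variation. Step 3 and integration by parts give, uniformly in $t$,

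$$
\int_0^t\mathbf E\psi(H^x_u)\,du=\sum_i\frac{I_i}{|\lambda|}\int_0^t\prod_{l\ne i}\vartheta_l\;d\vartheta_i+o(1).
$$

Moreover, $\sup_t|\vartheta_i(t)-\vartheta_l(t)|\to0$. For large times this follows from (5.2), and on bounded time intervals both functions tend to zero.

Each integral on the right is therefore $\vartheta_i(t)^d/d+o(1)=\vartheta_t/d+o(1)$. Since $\frac1d\sum_iI_i=I(\psi)$, the proof is complete. ∎
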